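\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}

\title{Strongly Log-Concave Sampling with Stochastic Gradients\\ Needs $\sqrt{\kappa}$ Passes over the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient samplers, synchronous or asynchronous, aim to draw from a posterior with $N$ data terms without reading all of them at every step. In optimization this strategy succeeds: an average of $N$ smooth strongly convex functions with condition number $\kappa$ can be minimized with $\tilde O(N+\sqrt{N\kappa})$ component gradients, in any dimension. We prove that sampling requires $\Omega(N\sqrt\kappa)$ component queries once the dimension is polynomially large. The bound applies to every randomized algorithm, even if it knows the mode, has a warm start, sees derivatives of all orders, and only has to sample one coordinate to constant accuracy. Smooth strongly log-concave sampling is therefore polynomially harder than the corresponding optimization problem. The cost also cannot be amortized: estimating one posterior mean to accuracy $\epsilon$ requires $\Omega(N\sqrt\kappa\,\epsilon^{-2}/\sqrt{\log(1/\epsilon)})$ queries. The exponents of $N$ and $\epsilon$ are optimal, and are attained by a method that uses full gradients.
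\end{abstract}

\section{Introduction}
We study the cost of Bayesian computation with stochastic gradients. The target is a distribution whose potential is an average over data,
\begin{equation}\label{eq:target}
\pi\propto e^{-U},\qquad U=\frac1N\sum_{i=1}^N U_i ,
\end{equation}
where each $U_i$ is $m$-strongly convex and $L$-smooth. We write $\kappa=L/m$. Stochastic gradient Langevin dynamics (SGLD)~\cite{WT} reads one component, or a small batch, per step. On asynchronous processors it becomes
\begin{equation}\label{eq:sgld}
X_{t+1}=X_t-\gamma_t\nabla U_{i_t}(X_{t-\tau_t})+\sqrt{2\gamma_t}\,\xi_t ,
\end{equation}
with standard Gaussian $\xi_t$ and delays $\tau_t\le\tau$. Chen et al.~\cite{CDLZC} and Kungurtsev, Chatterjee and Alistarh~\cite{KCA} studied the effect of the delays, in the hope that many cheap, inexact updates would reach $\pi$ sooner than a few exact ones. Behind this hope is a basic question: how many component gradients does a posterior sample require, when any algorithm is allowed?

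For minimizing $U$ the answer is $\tilde\Theta(N+\sqrt{N\kappa})$ in high dimension, with an upper bound that does not depend on the dimension~\cite{AZ,WS}. This saves a factor of up to $\sqrt N$ over accelerated gradient descent. Much work has sought the same saving for sampling~\cite{Dubey,CFMBJ,LST}, and a recent bound in dimension $d$ is $\tilde O(N+\kappa\sqrt{Nd})$~\cite{CCDR}. With full gradients, $\tilde O(\sqrt\kappa\,d^{1/4})$ evaluations suffice from a warm start~\cite{CCLZ}, and the power of $d$ can be made arbitrarily small with a cost nearly linear in $\kappa$~\cite{OpenAI,Guo}. These results suggest that $(N+\sqrt{N\kappa})\,d^{o(1)}$ component gradients might be enough. One might also hope that, after preprocessing, each further effective sample costs much less than a pass over the data, as happens in some low-dimensional models~\cite{BFR}.

The known negative results exclude neither possibility. Those in~\cite{Bet,Nag,JPS,PSZ} concern particular algorithms or classes of Markov chains. The oracle bounds in~\cite{CBL,CCDR,OW} use noise that is drawn afresh at each query, and so do not apply to~\eqref{eq:target}, where $N$ queries give the exact gradient. For a single potential, Gaussian targets require $\tilde\Omega(\min\{\sqrt\kappa\log d,d\})$ queries~\cite{CDLLN}, and Zhou and Suzuki~\cite{ZS} proved a lower bound of $\exp(\Omega(\log^{1/3}d))$ at $\kappa=2$. These exceed the cost of optimization by subpolynomial factors only.

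Here we rule out both possibilities. In polynomially large dimension one sample costs $\Omega(\sqrt\kappa)$ passes over the data (Theorem~\ref{th:sample}), and so does every further effective sample, up to the square root of a logarithm (Theorem~\ref{th:mean}). To our knowledge this is the first polynomial separation between sampling and optimization for smooth strongly convex potentials with an exact oracle.

Several ingredients come from earlier work. Smooth gates that reveal information only at points typical of the target appear in~\cite{ZS} and in Dogariu~\cite{Dog}. Zhou and Suzuki also test the energy of a random field, control the target by first and second moments, and charge separated queries separately. Our fields use the random-projection hashing of~\cite{DIIM}, in the manner of a proof of work~\cite{DN}, and we treat the warm start by planting, as in~\cite{AC}. What we add is a gate that costs a pass over the data at each new location, and a convex potential that forces an algorithm to open such gates at many locations.

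Points are written $(\theta,x)\in\R\times\R^d$, where $\theta$ is the coordinate of interest, and $\pi^\theta$ is its marginal law. We use $\|\cdot\|$ for the Euclidean and operator norms, $\Phi$ for the standard normal distribution function, and $TV$, $KL$, $W_p$ for total variation, relative entropy and Wasserstein distance. The letters $c,C$ denote positive absolute constants, which may change between occurrences. A term $o(1)$ tends to zero as $d\to\infty$, uniformly in the other parameters. A set is \emph{$R$-separated} if its points are at mutual distance at least $R$. We fix a nondecreasing $C^\infty$ function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

An \emph{instance} consists of components $U_1,\dots,U_N$ and an initial law $\mu_0$ with the following properties. Since we prove lower bounds, each property makes the results stronger.
\begin{assumption}\label{as:main}
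\begin{enumerate}
\item Each $U_i$ is $C^\infty$ and satisfies $mI\preceq\nabla^2U_i\preceq LI$.
\item The components have a common known minimizer and similar curvature: $\nabla U_i(0)=0$ and $\|\nabla^2U_i-\nabla^2U\|\le m$ everywhere.
\item The initial law is warm: $\mu_0\le3\pi$.
\end{enumerate}
\end{assumption}
An \emph{algorithm with $T$ queries} knows $N,d,m,L$ and receives one draw from $\mu_0$. It then chooses, at most $T$ times, an index $i$ and a point, and is told the value and all derivatives of $U_i$ at that point. Its choices and its output are arbitrary measurable functions of what it has seen and of an independent random seed.

\section{Complexity}
The construction has two parts. First, we put a wall of thickness $s\asymp\kappa^{-1/2}$ on every coordinate of $x$. A few hidden walls are pushed outward, by amounts that bias $\theta$. A query can notice this only if the relevant coordinate has reached its wall. The displacement is switched off at points that reach many more walls than a typical sample does, so an algorithm has to visit many well-separated points.

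Second, the displacement is also switched off unless the point is favored by at least half of the components. Samples from $\pi$ pass this test automatically, while an algorithm can pass it only by querying those components nearby. In high dimension both switches can vary so slowly that convexity is preserved.

We start with the second part. Let $\mathbb A=\{x\in\R^d:\sqrt d/2\le\|x\|\le2\sqrt d\}$. Call a probability measure $\nu$ on $\R^d$ \emph{spread} if it has a density bounded by $1$ and $\nu(\mathbb A^c)\le64/d$. Proofs not given in this section are in Appendix~\ref{app}.

\begin{lemma}\label{lem:gate}
Let $d\ge C$, $\ell=\log d$, $N,k\in\mathbb N$, $0<\rho\le1/12$ and $R=\rho\sqrt d$. Suppose that
\[
\delta:=\frac{kN\ell^8}{\rho^3\sqrt d}\le1 .
\]
There are random compactly supported $C^\infty$ functions $\psi_1,\dots,\psi_N:\R^d\to\R$ and $\chi_1,\dots,\chi_k:\R^d\to[0,1]$, all vanishing near the origin, and a deterministic $c_*>0$, for which the following hold with $\Lambda=c_*\exp(\frac1N\sum_i\psi_i)$.
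\begin{enumerate}
\item[(a)] With probability $1-o(1)$, the bounds $\|\nabla^2\psi_i\|\le1/4$, $\|\nabla\chi_r\|\le\delta$ and $\|\nabla^2\chi_r\|\le\delta^2$ hold everywhere, for all $i$ and $r$.
\item[(b)] $\E\Lambda(x)\le1$ for all $x$. For every fixed spread $\nu$ and Borel function $g:\R^d\to[0,1]$,
\[
\E\Big|\int g\Lambda\,d\nu-\int g\,d\nu\Big|\le\frac Cd,\qquad
\E\int_{\{\min_r\chi_r<1\}}\Lambda\,d\nu\le\frac Cd .
\]
\item[(c)] Fix $r$ and a spread $\nu$. Given the random functions, draw $x_0$ from the law proportional to $\Lambda\nu$. Let a randomized procedure know $x_0$ and all $\chi_{r'}$ with $r'\ne r$. Let it make $T<d$ adaptive queries, the $t$-th returning the value and all derivatives of $\psi_{i_t}$ at $x_t$. With probability $1-o(1)$, every $2R$-separated subset of $\{x_1,\dots,x_T\}\cap\supp\chi_r$ has at most $2T/N+2$ elements.
\end{enumerate}
\end{lemma}

We now build the potential. By rescaling we may take $m=1/2$ and $L=\kappa/2$. The number of hidden walls is $k$, and we assume, with $C$ sufficiently large, that
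\begin{equation}\label{eq:range}
k\ge100,\qquad \kappa\ge C\log k,\qquad d\ge C(N\kappa)^6k^8 .
\end{equation}
With $C_1=3+4\|\varphi'\|_\infty$, set
\[
s=\sqrt{2C_1/\kappa},\qquad b=\Phi^{-1}(1-1/k),\qquad \alpha=\frac{70sb}{k},\qquad \rho^2=\frac{\alpha s^2}{N}.
\]
Then $2\le b\le\sqrt{2\log k}$, $s\le\min\{1/12,1/b\}$, $s/k\le\alpha\le70/k$ and $\rho\le s$. Since $\rho^2\ge s^3/(kN)$ and $s^{-2}\le\kappa$, we have $(k\delta/s)^2\le k^7N^5\kappa^{11/2}\ell^{16}/d\le\ell^{16}d^{-1/12}$. In particular
\begin{equation}\label{eq:delta}
\delta\le s/(40k),
\end{equation}
and we may take $\psi_i$ and $\chi_r$ from Lemma~\ref{lem:gate}. Define the wall $w$, a count $q$ of the coordinates near or beyond their walls, and a switch $\eta$ by
\[
w(y)=\int_0^{(y-b)/s}\varphi(v)\,dv,\qquad
q(x)=\frac1{\alpha d}\sum_{j=1}^d\varphi\Big(2+\frac{x_j-b}{s}\Big),\qquad
\eta=\varphi(3-q).
\]
Let $J=(J_1,\dots,J_k)$ be a uniformly random list of distinct coordinates, independent of the random functions, and let $\sigma\in\{-1,1\}^k$. For an auxiliary variable $u\in[-1,1]$, the displacements are
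\[
\Gamma_{J_r}(u,x)=\frac{1+\sigma_ru}{b}\,\eta(x)\chi_r(x)\ge0,\qquad \Gamma_j=0\quad\text{for }j\notin J .
\]
Finally, let
\begin{align}
\hat H(\theta,u,x)&=\theta^2-\theta u+u^2+\frac{\|x\|^2}2+\sum_{j=1}^d w\big(x_j-\Gamma_j(u,x)\big),\nonumber\\
U_i(\theta,x)&=H(\theta,x)-\psi_i(x),\qquad H(\theta,x)=-\log\int_{-1}^1e^{-\hat H(\theta,u,x)}\,du .\label{eq:inst}
\end{align}
Integrating out $u$ keeps the smoothness constant independent of $k$. Each hidden wall has its own gate $\chi_r$, so that what is learned at one wall does not help to open the others. The initial law $\mu_0$ is the target obtained when all $\Gamma_j$ are replaced by zero. It does not depend on $J$ or $\sigma$.

\begin{lemma}\label{lem:convex}
On the event in Lemma~\ref{lem:gate}(a), the functions~\eqref{eq:inst} satisfy parts 1 and 2 of Assumption~\ref{as:main}, for all $J$ and $\sigma$.
\end{lemma}

The next lemma shows that the law of $\theta$ records the sum of the signs, $\Sigma=\sum_r\sigma_r$.

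\begin{lemma}\label{lem:post}
Let $f(\theta)$ be one of $\theta$, $\mathbf 1_{\{\theta>0\}}$ and $\tanh\theta$. There are an absolute constant $c_0>0$ and a deterministic function $M_f$ on $[-k,k]$, with $M_f'\ge c_0/k$, such that for each fixed $J$ and $\sigma$, with probability $1-o(1)$,
\[
|\E_\pi f-M_f(\Sigma)|\le Cd^{-1/4}\qquad\text{and}\qquad\mu_0\le3\pi .
\]
\end{lemma}

Say that a query at $(\theta,x)$ \emph{touches wall $r$} if $x$ belongs to the closed set
\[
\mathcal S_r=\{x\in\supp\chi_r:\ q(x)\le3,\ x_{J_r}\ge b\}.
\]
This set does not depend on $\sigma$. Outside it, either $\Gamma_{J_r}=0$, or $x_{J_r}-\Gamma_{J_r}\le x_{J_r}<b$. As $w$ vanishes on $(-\infty,b]$,
\begin{equation}\label{eq:local}
w(x_{J_r}-\Gamma_{J_r}(u,x))=w(x_{J_r})\qquad\text{for all }x\notin\mathcal S_r,\ u\in[-1,1].
\end{equation}
The answer to a query thus depends on $\sigma$ only through the signs of the walls it touches. Combining this with Lemma~\ref{lem:gate}(c) shows that touching a wall is expensive.

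\begin{proposition}\label{prop:touch}
Fix $\sigma$ and $r$. An algorithm with $T<d$ queries, run on~\eqref{eq:inst}, touches wall $r$ with probability at most $(20T/N+12)\alpha+o(1)$.
\end{proposition}
\begin{proof}
Make a second run, with the same seed and initial point, in which $\Gamma_{J_r}$ is replaced by zero. By~\eqref{eq:local} the runs choose the same queries up to and including the first one in $\mathcal S_r$. It suffices to bound the probability that the second run enters $\mathcal S_r$.

Condition on $(J_{r'})_{r'\ne r}$. The second run and $\chi_r$ are then independent of $J_r$, which is uniform on $d-k+1\ge d/2$ coordinates. The $x$-part of the initial point has law proportional to $\Lambda\nu$, for the spread product measure $\nu$ of Appendix~\ref{app:post}, and its $\theta$-part is independent of everything else. Hence the second run is a procedure covered by Lemma~\ref{lem:gate}(c).

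Among its query points in $\supp\chi_r\cap\{q\le3\}$, choose a maximal $2R$-separated subset, and call its elements centers. With probability $1-o(1)$ there are at most $2T/N+2$ centers. Each center $y$ has at most $3\alpha d$ coordinates with $y_j\ge b-s$, because $q(y)\le3$. Each query point $x$ under consideration lies within $2R$ of a center $y$, so it has at most $4R^2/s^2=4\alpha d/N$ coordinates with $x_j\ge b$ and $y_j<b-s$. The number of values of $J_r$ for which the run enters $\mathcal S_r$ is therefore at most
\[
(2T/N+2)\,3\alpha d+4T\alpha d/N=(10T/N+6)\alpha d .
\]
Dividing by $d/2$ gives the claim.
\end{proof}

The two main results follow from Proposition~\ref{prop:touch}, with $k$ constant in the first and $k\asymp\epsilon^{-2}$ in the second.

\begin{theorem}\label{th:sample}
There are absolute constants $c,C>0$ such that the following holds for all $N\ge1$, $\kappa\ge C$ and $d\ge C(N\kappa)^6$. For every algorithm with
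\[
T\le cN\sqrt\kappa
\]
queries and real output $Y$, there is an instance satisfying Assumption~\ref{as:main} on which
\[
TV(\operatorname{law}Y,\pi^\theta)>c,\qquad KL(\operatorname{law}Y\,|\,\pi^\theta)>c,\qquad W_1(\operatorname{law}Y,\pi^\theta)>c/\sqrt m .
\]
\end{theorem}

Taking a marginal does not increase these quantities, and $W_2\ge W_1$. The same bound therefore holds for sampling the whole of $\pi$ in $TV$, $KL$ or $W_2$.

\begin{theorem}\label{th:mean}
There are absolute constants $c,C>0$ such that the following holds for all $N\ge1$, $0<\epsilon\le c$, $\kappa\ge C\log(1/\epsilon)$ and $d\ge C(N\kappa)^6\epsilon^{-16}$. For every algorithm with
\[
T\le\frac{c\,N\sqrt\kappa}{\epsilon^2\sqrt{\log(1/\epsilon)}}
\]
queries and real output $Y$, there is an instance satisfying Assumption~\ref{as:main} on which
\[
\Prob\big(|Y-\E_\pi\theta|\le\epsilon/\sqrt m\big)\le1/10 .
\]
There is likewise an instance on which $\Prob(|Y-\pi(\theta>0)|\le\epsilon)\le1/10$.
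\end{theorem}

To compare with upper bounds under delays, let one query be issued per step, and let its answer arrive at most $\tau$ steps later.

\begin{corollary}\label{cor}
The following hold in the worst case over instances satisfying Assumption~\ref{as:main}.
\begin{enumerate}
\item If $O((N+\sqrt{N\kappa})\,d^{a})$ queries suffice for $TV$ error $c$, for all $N,\kappa,d$, then $a\ge1/24$.
\item Let $K\ge C$, $\kappa\ge C\log K$ and $d\ge C(N\kappa)^6K^8$. Producing $K$ points whose joint law is within $TV$ distance $1/2$ of $\pi^{\otimes K}$ takes at least $cKN\sqrt{\kappa/\log K}$ queries.
\item Take the parameters as in Theorem~\ref{th:mean}, and let $\tau\le N\epsilon^{-2}$. The least number $T^*$ of steps needed to estimate $\pi(\theta>0)$ within $\epsilon$, with probability $3/4$, satisfies for every $a>0$
\[
\frac{c\,N\sqrt\kappa}{\epsilon^2\sqrt{\log(1/\epsilon)}}\le T^*\le C_a\,\frac{N\kappa}{\epsilon^2}\,d^{a}.
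\]
\end{enumerate}
\end{corollary}

At $\kappa=N$, minimization takes $\tilde O(N)$ queries and sampling takes $\Omega(N^{3/2})$. Under part 2 of Assumption~\ref{as:main} the gap is wider. Similarity of the Hessians lets one locate an unknown minimizer with $\tilde O(N+\sqrt\kappa)$ queries~\cite{Kov}, so at $\kappa=N^2$ the separation is quadratic. If $\kappa$ is subpolynomial and $d$ is polynomial in $N/\epsilon$, part 3 of the corollary gives $T^*=(N\epsilon^{-2})^{1+o(1)}$. In that regime a synchronous method with full gradients is optimal up to a subpolynomial factor.

\medskip
\noindent\textbf{Inconsistent Read}

\smallskip
In the lock-free setting of~\cite{KCA}, a gradient may be evaluated at a vector whose coordinates come from different past iterates. Suppose that the delays, and the order of reads and writes, are determined by past queries, their answers and independent randomness. The processors and the scheduler together then form an algorithm in our sense, since query points are unrestricted. Our lower bounds thus cover~\eqref{eq:sgld} and all its variants, with consistent or inconsistent reads. If each of $P$ processors takes unit time per component gradient, one sample takes wall clock time $\Omega(N\sqrt\kappa/P)$.

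\section{Conclusion}
In high dimension, a sample from a smooth strongly log-concave finite sum requires order $\sqrt\kappa$ passes over the data, and nearly the same is true of each additional effective sample. Variance reduction, control variates, preprocessing and asynchrony cannot lower this amount of work in the worst case. The dimensions we use are large and not optimized, and the results say nothing about the regime $N\gg d$. We also do not close the factor $\sqrt\kappa$ between our lower bound and the upper bound in Corollary~\ref{cor}.

\appendix
\section{Complexity Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:gate}}
Set
\[
n=d^6,\qquad h=\lceil\log_2n\rceil,\qquad
\beta=\frac{\rho^2\sqrt d}{kN\ell^5}=\frac{\ell^3}{\rho\delta},\qquad \lambda=\frac{\beta}{\sqrt n}.
\]
The hypothesis $\delta\le1$ gives
\begin{equation}\label{eq:sizes}
\ell^3\le\beta\le\sqrt d,\qquad kN\le\sqrt d,\qquad kN\beta^2\le d/\ell^{10},\qquad 1\le R\le\sqrt d .
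\end{equation}

\paragraph{Projections.}
There are matrices $A_1,\dots,A_n\in\R^{h\times d}$ such that every unit vector $v$ satisfies
\begin{equation}\label{eq:proj}
\frac1n\sum_l\|A_lv\|_1^4\le4h^4,\qquad \#\{l:\|A_lv\|_\infty\le1/4\}\le d^2 .
\end{equation}
To see this, take independent standard Gaussian entries. The average of $a^{\otimes4}$ over the $nh$ rows $a$ has mean squared Hilbert--Schmidt distance at most $\E\|a\|^8/(nh)\le105d^4/n$ from its expectation. So with probability $1-o(1)$ the average of $\langle a,v\rangle^4$ is at most $4$ for all unit $v$. H\"older's inequality then gives the first bound.

For fixed $v$ and $l$ we have $\Prob(\|A_lv\|_\infty\le1/2)\le2^{-h}\le1/n$. The probability that this happens for $d^2$ or more indices is at most $\binom n{d^2}n^{-d^2}\le1/(d^2)!$. Take a union bound over a $d^{-2}$-net of the unit sphere, which has $e^{O(d\ell)}$ points. The first bound gives $\|A_l(v-v')\|_\infty\le h(4n)^{1/4}d^{-2}\le1/4$ when $\|v-v'\|\le d^{-2}$, and the second bound follows. We fix such matrices.

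\paragraph{The random functions.}
Let $B_1:\R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ near the integers and to $1$ on $[\frac1{4h},1-\frac1{4h}]$, with $|B_1^{(p)}|\le(Ch)^p$ for $p\le3$. Put $B(y)=\prod_{j\le h}B_1(y_j)$. Then $|D^pB(y)[z,\dots,z]|\le(Ch\|z\|_1)^p$ for $p\le3$. If $\omega$ is uniform on $[0,1)^h$, then $\Prob(B(\omega)=1)\ge1/2$.

With independent uniform signs $(\xi_z)_{z\in\mathbb Z^h}$, independent of the shift $\omega$, define the smooth random function
\[
\mathsf g(y)=\xi_{\lfloor y+\omega\rfloor}B(y+\omega).
\]
We call $\lfloor y+\omega\rfloor$ the cell of $y$. Given $\omega$, the sign of this cell determines $\mathsf g$ in a neighborhood of $y$. Take independent copies $\mathsf g_{ril}$ for $r\le k$, $i\le N$ and $l\le n$.

Let $\zeta:\R^d\to[0,1]$ be smooth, equal to $1$ on $\mathbb A$, and supported in $\{\sqrt d/4\le\|x\|\le4\sqrt d\}$, with $\|D^p\zeta\|\le Cd^{-p/2}$ for $p\le2$. Define
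\begin{align*}
G_{ri}(x)&=\frac1{\sqrt n}\sum_{l=1}^n\mathsf g_{ril}(4A_lx/R),&
\psi_i&=N\beta\,\zeta\sum_{r=1}^kG_{ri},\\
S_r&=\frac1N\sum_{i=1}^N\varphi(10G_{ri}/\beta-1),&
\chi_r&=\zeta\,\varphi(2S_r-1).
\end{align*}
By~\eqref{eq:proj},
\begin{equation}\label{eq:far}
\|x-x'\|\ge R\ \Longrightarrow\ \|4A_l(x-x')/R\|_\infty>1\text{ for all but at most $d^2$ indices }l .
\end{equation}
Whenever the inequality on the right holds, the two projected points lie in different cells, whatever the shift.

\paragraph{Part (a).}
Fix $x$, a unit vector $v$ and $p\le2$. The quantity $D^pG_{ri}(x)[v,\dots,v]$ is a sum of $n$ independent centered terms, and the $l$-th is bounded by $n^{-1/2}(Ch\|A_lv\|_1/R)^p$. By~\eqref{eq:proj}, the squares of these bounds sum to at most $C(\ell^2/R)^{2p}$. Apply Hoeffding's inequality and a union bound over $r$, $i$, and $d^{-10}$-nets of the ball $\{\|x\|\le4\sqrt d\}$ and of the unit sphere. There are $e^{O(d\ell)}$ cases. Also by~\eqref{eq:proj}, all derivatives of $G_{ri}$ of order at most $3$ are deterministically bounded by $Cd^3\ell^6$, so the error from the nets is negligible. Thus, with probability $1-o(1)$,
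\[
\|D^pG_{ri}(x)\|\le C\sqrt{d\ell}\,(\ell^2/R)^p\qquad\text{for all }r,\ i,\ p\le2,\ \|x\|\le4\sqrt d .
\]
On this event
\[
\|\nabla^2\psi_i\|\le CkN\beta\sqrt{d\ell}\,\ell^4/R^2=C\ell^{-1/2}.
\]
Using $1/(\rho\beta)=\delta/\ell^3$ and $\beta\le\sqrt d$, we also have on the support of $\zeta$
\[
\|\nabla S_r\|\le\frac{C\ell^{5/2}}{\rho\beta}=\frac{C\delta}{\sqrt\ell},\qquad
\|\nabla^2S_r\|\le\frac{C\ell^5}{(\rho\beta)^2}+\frac{C\ell^{9/2}}{\rho^2\beta\sqrt d}\le\frac{C\delta^2}\ell .
\]
Since $d^{-1/2}\le\delta/\ell^8$, the product and chain rules give (a) for large $d$.

\paragraph{Part (b).}
Let $Z_1=\E\cosh(\lambda B(\omega))\ge1$ and $c_*=Z_1^{-kNn}$. Then
\[
\Lambda(x)=\prod_{r,i,l}Z_1^{-1}\exp\big(\lambda\zeta(x)\,\mathsf g_{ril}(4A_lx/R)\big)
\]
is a product of independent factors. So $\E\Lambda(x)\le1$, with equality on $\mathbb A$.

For $x,x'\in\mathbb A$, each triple $(r,i,l)$ contributes to $\E\Lambda(x)\Lambda(x')$ a factor $Z_1^{-2}\E e^{\lambda(\mathsf g(y)+\mathsf g(y'))}$. By symmetry of the signs, this is at most $\cosh2\lambda\le e^{2\lambda^2}$. If $\|y-y'\|_\infty>1$, the two signs are independent given $\omega$. By Cauchy--Schwarz the factor is then at most
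\[
Z_1^{-2}\,\E\cosh^2(\lambda B(\omega))\le1+\operatorname{Var}\cosh(\lambda B(\omega))\le1+\lambda^4 .
\]
For $\|x-x'\|\ge R$, \eqref{eq:sizes} and~\eqref{eq:far} therefore give
\[
\E\Lambda(x)\Lambda(x')\le\exp\big(kN(2d^2\lambda^2+n\lambda^4)\big)\le1+Cd^{-3}.
\]
For the remaining pairs, $\E\Lambda(x)\Lambda(x')\le e^{2kN\beta^2}\le e^{d/2}$. Their $\nu\otimes\nu$ measure is at most the volume of a ball of radius $R$, which is at most $(2\pi e\rho^2)^{d/2}\le e^{-d}$. Hence $\int_{\mathbb A}g\Lambda\,d\nu$ has mean $\int_{\mathbb A}g\,d\nu$ and variance at most $Cd^{-3}$. Together with $\E\int_{\mathbb A^c}\Lambda\,d\nu\le\nu(\mathbb A^c)\le64/d$, this proves the first estimate.

Next fix $x\in\mathbb A$, and reweight the law of the random functions by $\Lambda(x)$. The variables $\mathsf g_{ril}(4A_lx/R)\in[-1,1]$ remain independent, and each now has mean
\[
Z_1^{-1}\E[B(\omega)\sinh(\lambda B(\omega))]\ge\frac{\lambda}{2\cosh\lambda}\ge0.4\lambda .
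\]
So $G_{ri}(x)$ has mean at least $0.4\beta$. By Hoeffding's inequality it is below $\beta/5$ with probability at most $e^{-\beta^2/50}$. If every $G_{ri}(x)$ is at least $\beta/5$, then every $\chi_r(x)$ equals $1$. Thus
\[
\E\big[\Lambda(x)\mathbf 1_{\{\min_r\chi_r(x)<1\}}\big]\le kNe^{-\beta^2/50}\le1/d .
\]
Integrating over $\mathbb A$ and adding the contribution of $\mathbb A^c$ proves the second estimate.

\paragraph{Part (c).}
Let $Z=\int\Lambda\,d\nu$, and let $\Prob_0$ be the law of all signs and shifts. Their joint law with $x_0$ has density $\Lambda(x_0)/Z$ relative to $\Prob_0\otimes\nu$. Let $\mathbb Q$ have density $\Lambda(x_0)/\E Z$. By (b), the two laws are within total variation distance $\E|Z/\E Z-1|=o(1)$, so we may work under $\mathbb Q$.

Reveal the seed, $x_0$, all shifts, all signs with first index different from $r$, and the signs of all cells containing a projection of $x_0$. These data determine $\Lambda(x_0)$. Conditionally on them, the remaining signs are therefore independent and uniform under $\mathbb Q$. We count $x_0$ as $N$ initial queries, one to each component.

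At a query $(i,x)$, reveal the $n$ signs occurring in $G_{ri}(x)$. With the earlier data they determine the answer. By induction, just before query $t$ is answered, $x_t$ is determined by the revealed data and the unrevealed signs are independent and uniform.

Suppose that no earlier query to component $i$ lies at distance less than $R$ from $x_t$. There are at most $d$ earlier queries to that component. By~\eqref{eq:far}, at most $d^3$ of the signs in $G_{ri}(x_t)$ have been revealed, and they contribute at most $d^3/\sqrt n=1$. Hoeffding's inequality bounds the conditional probability that $G_{ri}(x_t)\ge\beta/10$ by $\exp(-(\beta/10-1)^2/2)$. There are at most $d^2$ pairs $(t,i)$, and $\beta\ge\ell^3$. So with probability $1-o(1)$, for all $t$ and $i$, the inequality $G_{ri}(x_t)\ge\beta/10$ implies that component $i$ was queried earlier at distance less than $R$ from $x_t$.

If $x_t\in\supp\chi_r$, then $S_r(x_t)\ge1/2$, so that inequality holds for at least $N/2$ indices $i$. The open ball of radius $R$ about $x_t$ then contains at least $N/2$ of the $T+N$ queries. Such balls about $2R$-separated points are disjoint, so there are at most $2(T+N)/N$ of them. \qed

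\subsection{Proof of Lemma~\ref{lem:convex}}
We have $\|\nabla q\|\le C/(\alpha s\sqrt d)$ and $\|\nabla^2q\|\le C/(\alpha s^2d)$. Since $\rho^3\le\alpha s$, we also have $\delta\ge\ell^8/(\alpha s\sqrt d)$. Hence $\|\nabla\eta\|\le\delta$ and $\|\nabla^2\eta\|\le\delta^2$ for large $d$. With Lemma~\ref{lem:gate}(a), this gives for $|u|\le1$
\[
\|\nabla_x\Gamma_j\|\le4\delta,\qquad\|\nabla^2_{(u,x)}\Gamma_j\|\le8\delta^2+2\delta\le10\delta .
\]
The Hessian of $w(x_j-\Gamma_j)$ is
\[
w''\,(e_j-\nabla\Gamma_j)(e_j-\nabla\Gamma_j)^\top-w'\,\nabla^2\Gamma_j ,
\]
where $0\le w'\le1/s$ and $0\le w''\le\|\varphi'\|_\infty/s^2$. The first term is positive semidefinite. By~\eqref{eq:delta}, the second terms sum to a matrix of norm at most $10k\delta/s\le1/4$. The quadratic part of $\hat H$ has Hessian at least $I$. So $\hat H-\frac38(\theta^2+\|x\|^2)$ is convex on $\R\times[-1,1]\times\R^d$. Pr\'ekopa's theorem~\cite{Pre} states that marginals of log-concave functions are log-concave, and it yields $\nabla^2H\succeq\frac34I$.

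For the upper bound, differentiate under the integral:
\[
\nabla^2H=\E\,\nabla^2_{(\theta,x)}\hat H-\operatorname{Cov}(\nabla_{(\theta,x)}\hat H)\preceq\E\,\nabla^2_{(\theta,x)}\hat H ,
\]
where $u$ has density proportional to $e^{-\hat H}$ on $[-1,1]$. For $v\in\R^d$,
\[
\sum_j(v_j-\langle\nabla_x\Gamma_j,v\rangle)^2\le(2+32k\delta^2)\|v\|^2\le4\|v\|^2 .
\]
Therefore $\nabla^2H\preceq(\frac94+4\|\varphi'\|_\infty s^{-2})I$. As $\|\nabla^2\psi_i\|\le1/4$, we obtain
\[
\tfrac12I\preceq\nabla^2U_i\preceq C_1s^{-2}I=\tfrac\kappa2I,\qquad\|\nabla^2U_i-\nabla^2U\|\le\tfrac12 .
\]
Near $x=0$ all wall terms and all $\psi_i$ vanish. There $U_i$ is $\|x\|^2/2$ plus an even function of $\theta$, so $\nabla U_i(0)=0$. \qed

\subsection{Proof of Lemma~\ref{lem:post}}\label{app:post}
\paragraph{One coordinate.}
Let $\Xi\ge0$ be a random variable with $\Prob(\Xi>v)=\exp(-\int_0^v\varphi)$ for $v\ge0$. This tail is at most $e^{1-v}$, so $\E\Xi\le2$ and $\Prob(\Xi\le2)\ge1/2$. Since $e^{-w(y)}=\Prob(b+s\Xi>y)$,
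\[
z(v):=\int\Phi'(y)e^{-w(y-v)}\,dy=\E\,\Phi(b+v+s\Xi).
\]
Thus $z$ is increasing, with $1-1/k\le z(v)\le1$ for $v\ge0$. The standard Gaussian tail bounds give $b/k\le\Phi'(b)\le2b/k$. For $0\le v\le2/b$, using $s\le1/b$,
\[
z'(v)\ge\tfrac12\Phi'(b+4/b)\ge cb/k .
\]
Consequently $F(u)=z((1+u)/b)/z(0)$ satisfies, on $[-1,1]$,
\begin{equation}\label{eq:F}
1\le F^k\le(1-1/k)^{-k}\le2.8,\qquad(\log F)'\ge c/k .
\end{equation}

Let $\nu_1$ have density $\Phi'e^{-w}/z(0)$. This density is at most $1$, its second moment lies in $[1/2,1.02]$, and its fourth moment is at most $4$. Moreover,
\[
\nu_1([b-2s,\infty))\le\frac{\Phi'(b-2s)\,(2s+s\E\Xi)}{z(0)}\le\frac{e^2(2b/k)\,4s}{0.99}\le\alpha .
\]
Let $\nu=\nu_1^{\otimes d}$, and let $\nu_J$ be the same product with standard Gaussian factors at $J_1,\dots,J_k$. Chebyshev's inequality for $\|x\|^2$ shows that both are spread. Under $\nu_J$, the coordinates outside $J$ contribute to $q$ a variable with mean at most $1$ and variance at most $1/(\alpha d)$. Those in $J$ contribute at most $k/(\alpha d)$. By~\eqref{eq:range}, $\alpha d\ge\sqrt d\ge2k$. Hence
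\begin{equation}\label{eq:q}
\nu_J(\eta<1)\le\nu_J(q>2)\le4/\sqrt d .
\end{equation}

\paragraph{The marginal of $\theta$.}
Let $\varrho$ be the probability measure on $\R\times[-1,1]$ with density proportional to $e^{-\theta^2+\theta u-u^2}$, and put
\[
\Pi(u,x)=z(0)^{-k}\exp\Big(-\sum_{r=1}^kw\big(x_{J_r}-\Gamma_{J_r}(u,x)\big)\Big)\in[0,2.8].
\]
Then $\pi$ is the $(\theta,x)$-marginal of the law proportional to $\Pi(u,x)\Lambda(x)\,\varrho(d\theta,du)\,\nu_J(dx)$. Let $\Pi^*$ be $\Pi$ with every $\eta\chi_r$ replaced by $1$, and set
\[
I(u)=\int\Pi\Lambda\,d\nu_J,\qquad I^*(u)=\int\Pi^*\,d\nu_J=\prod_{r=1}^kF(\sigma_ru).
\]
The function $\Pi^*$ is deterministic, and it equals $\Pi$ wherever $\eta=\min_r\chi_r=1$. Lemma~\ref{lem:gate}(b) and~\eqref{eq:q} therefore give $\E|I(u)-I^*(u)|\le C/\sqrt d$ for each $u$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:close}
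\int(1+|\theta|)\,|I-I^*|\,d\varrho\le d^{-1/4},\qquad|Z-1|\le d^{-1/4},\quad\text{where }Z=\int\Lambda\,d\nu .
\end{equation}

For real $v\in[-k,k]$, let $\varrho_v$ be the law proportional to $F(u)^{(k+v)/2}F(-u)^{(k-v)/2}\varrho$, and define $M_f(v)=\int f\,d\varrho_v$. We have $\varrho_\Sigma\propto I^*\varrho$ and $1\le I^*\le2.8$. So~\eqref{eq:close} gives $|\E_\pi f-M_f(\Sigma)|\le Cd^{-1/4}$.

Under each $\varrho_v$, the conditional law of $\theta$ given $u$ is Gaussian with mean $u/2$ and variance $1/2$. For each of the three choices of $f$, the function $\bar f(u)=\E[f(\theta)\mid u]$ thus has $\bar f'\ge c$ on $[-1,1]$. By~\eqref{eq:F}, $D(u)=\log F(u)-\log F(-u)$ has $D'\ge c/k$. With $u,u'$ drawn independently under $\varrho_v$,
\[
M_f'(v)=\tfrac12\operatorname{Cov}(\bar f,D)=\tfrac14\E\big[(\bar f(u)-\bar f(u'))(D(u)-D(u'))\big]\ge\frac ck\operatorname{Var}u .
\]
The density of $u$ is bounded by an absolute constant, again by~\eqref{eq:F}. Its variance is therefore bounded below, and $M_f'\ge c_0/k$.

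\paragraph{The warm start.}
The law $\mu_0$ is the $(\theta,x)$-marginal of $\varrho\otimes(\Lambda\nu/Z)$. Since $\Gamma_j\ge0$ and $w$ is nondecreasing, $\Pi(u,\cdot)\,\nu_J\ge\nu$ for every $u$. Hence $\mu_0\le Z^{-1}(\int I\,d\varrho)\,\pi$. By~\eqref{eq:close}, this is at most $3\pi$ for large $d$. \qed

\subsection{Proof of Theorem~\ref{th:sample}}
Take $k=100$ and $f=\tanh$. Let $\pi^+$ and $\pi^-$ be the targets with all signs $+1$ and all signs $-1$, built from the same random functions and the same $J$. By Lemmas~\ref{lem:convex} and~\ref{lem:post}, with probability $1-o(1)$ both satisfy Assumption~\ref{as:main} and
\[
\E_{\pi^+}f-\E_{\pi^-}f\ge2c_0-Cd^{-1/4}\ge c_0 .
\]
Run the algorithm on both with the same seed and initial point, and call the outputs $Y^+$ and $Y^-$. They coincide unless the first run touches a wall. By Proposition~\ref{prop:touch}, this has probability at most $C(T/N+1)/\sqrt\kappa+o(1)$. With suitable constants in the theorem, that is at most $c_0/20$.

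By Markov's inequality we can fix the random functions and $J$ so that the properties above hold and $\Prob(Y^+\ne Y^-)\le c_0/8$. Then $|\E f(Y^+)-\E f(Y^-)|\le c_0/4$. So on one of the two instances
\[
|\E f(Y)-\E_\pi f|\ge3c_0/8 .
\]
The function $f$ is bounded by $1$ and is $1$-Lipschitz, which gives the bounds on $TV$ and $W_1$. Pinsker's inequality gives the bound on $KL$. \qed

\subsection{Proof of Theorem~\ref{th:mean}}
Let $f(\theta)=\theta$ or $f(\theta)=\mathbf 1_{\{\theta>0\}}$. Take $k=\lfloor c_1\epsilon^{-2}\rfloor$, with a small absolute constant $c_1$ fixed below. The constants in the theorem are chosen after $c_1$. They ensure that~\eqref{eq:range} holds, that $k$ exceeds any required absolute constant, that the error $Cd^{-1/4}$ in Lemma~\ref{lem:post} is at most $\epsilon$, and that
\[
T\le10^{-4}N/\alpha=10^{-4}Nk/(70sb)<d .
\]
Draw $\sigma$ uniformly, independently of everything else. By Proposition~\ref{prop:touch}, each wall is touched with probability at most $0.002+840/k+o(1)\le1/200$. By Markov's inequality, more than $k/2$ walls are touched with probability at most $1/100$.

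Fix the random functions, $J$, the initial point and the seed. By~\eqref{eq:local}, the run is then a decision tree that reads $\sigma_r$ when it first touches wall $r$. Conditionally on the signs it has read, $Y$ is fixed and the other signs are independent and uniform.

Since $M_f'\ge c_0/k$, the condition $|Y-M_f(\Sigma)|\le3\epsilon$ confines $\Sigma$ to an interval of length at most $6k\epsilon/c_0$, determined by $Y$. A sum of at least $k/2$ independent uniform signs takes each value with probability at most $C/\sqrt k$. Consequently
\[
\Prob\big(|Y-M_f(\Sigma)|\le3\epsilon\big)\le\frac1{100}+\frac{C(k\epsilon+1)}{\sqrt k}\le\frac1{100}+C\sqrt{c_1}+\frac C{\sqrt k}\le\frac1{50},
\]
for $c_1$ small and $k$ large.

Let $\mathcal G$ be the event that Assumption~\ref{as:main} holds and $|\E_\pi f-M_f(\Sigma)|\le\epsilon$. It depends only on the random functions, $J$ and $\sigma$, and it has probability $1-o(1)\ge1/2$. On $\mathcal G$, the inequality $|Y-\E_\pi f|\le2\epsilon$ implies $|Y-M_f(\Sigma)|\le3\epsilon$. Some instance in $\mathcal G$ therefore has $\Prob(|Y-\E_\pi f|\le2\epsilon)\le1/25$. As $\epsilon/\sqrt m=\sqrt2\,\epsilon$, both claims follow. \qed

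\subsection{Proof of Corollary~\ref{cor}}
For part 1, take $\kappa=N$ and $d=\lceil CN^{12}\rceil$ in Theorem~\ref{th:sample}. This gives $N^{3/2}=O(N^{1+12a})$ as $N\to\infty$.

For part 2, let $\epsilon=K^{-1/2}$, and let $Y$ be the fraction of output points with $\theta>0$. For exact independent samples, Chebyshev's inequality gives $|Y-\pi(\theta>0)|\le\epsilon$ with probability at least $3/4$. For the algorithm's output the probability is then at least $1/4$, and Theorem~\ref{th:mean} applies.

The lower bound in part 3 is Theorem~\ref{th:mean}. For the upper bound we use~\cite[Theorem~1]{Guo}. Suppose that $U$ is $C^2$ and $L$-smooth, that a stationary point is known, and that $\pi$ satisfies a log-Sobolev inequality with constant $m$, as it does when $U$ is $m$-strongly convex. That theorem gives, for every $a>0$ and $0<\epsilon'<1/4$, a sampler with $TV$ error at most $\epsilon'$ that uses at most $C_a\kappa(d+\kappa+1/\epsilon')^a$ evaluations of $\nabla U$.

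Run $K=\lceil4\epsilon^{-2}\rceil$ independent copies in lockstep, with $\epsilon'=\epsilon/2$. One gradient evaluation for all copies takes at most $NK+\tau\le CN\epsilon^{-2}$ steps. By Chebyshev's inequality, the fraction of outputs with $\theta>0$ is within $\epsilon$ of $\pi(\theta>0)$ with probability at least $3/4$. Since $\kappa+2/\epsilon\le d$, the total number of steps is at most $C_aN\kappa\epsilon^{-2}d^a$. \qed

\end{document}
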